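# Lower Bounds for Higher-Order Quantum Cut Sparsifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Brakensiek, Kothari, and Putterman [2026] proved that Quantum Cut Hamiltonians have sparsifiers with $\widetilde O(n/\varepsilon^2)$ terms. They asked whether the logarithms can be removed, and proposed an extension to Kikuchi graphs of hypergraphs. We prove lower bounds for the higher-order versions of their problem, for every fixed order $r\ge2$.

Our main result concerns terms that are tensor products of $r$ Quantum Cut terms. Here $O(n^r/\varepsilon^2)$ terms preserve the energy of every product state. We show that preserving even the ground space can require $\Omega(n^r\log^{\lfloor r/2\rfloor}n)$ terms, also when arbitrary $O(1)$-local terms on the same qubits are allowed. The same construction shows that two-colored Kikuchi graphs are asymptotically harder to sparsify at high levels than at the base level.

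We also show that the proposed hypergraph extension fails by a polynomial factor at polynomial levels, however the hypergraph is decomposed. The proposed size is achievable if a small fraction of the Kikuchi graph's edge weight may be discarded after sampling.

## 1 Introduction

Every graph on $n$ vertices has a cut sparsifier with $O(n\log n/\varepsilon^2)$ edges [BK96], and indeed a spectral sparsifier with $O(n/\varepsilon^2)$ edges [BSS12]. The second bound depends only on the dimension of the underlying space, so it is stable under tensor products. A sum of tensor products of $r$ edge Laplacians can always be reduced to $O(n^r/\varepsilon^2)$ terms.

Basu, Brakensiek, Kothari, and Putterman [BBKP26] obtained a quantum analogue of the graph theorems. For a pair $e$ of qubits, the *Quantum Cut* (QC) term is
$$\mathcal L_e=(|01\rangle-|10\rangle)(\langle01|-\langle10|)_e\otimes\mathrm{Id}.$$
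They proved that every nonnegative combination of these terms has a sparsifier of size $\widetilde O(n/\varepsilon^2)$. They suggested removing the logarithms, treating terms of larger locality, and passing from graphs to hypergraphs. We begin with the most direct way to increase the locality.

**Definition 1.1 (Products of Quantum Cuts).** Let $V_1,\dots,V_r$ be disjoint registers of $n$ qubits each. Let $H$ be a set of tuples $C=(e_1,\dots,e_r)$ with $e_i\in\binom{V_i}{2}$, with weights $w_C>0$. The *$r$-fold QC Hamiltonian* of $H$ is
$$\mathcal T_H=\sum_{C\in H}w_C\,\mathcal T_C,\qquad \mathcal T_C=\mathcal L_{e_1}\otimes\cdots\otimes\mathcal L_{e_r}.$$
Another such family $H'$ is an *$\varepsilon$-sparsifier* of $H$ if $(1-\varepsilon)\mathcal T_H\preceq\mathcal T_{H'}\preceq(1+\varepsilon)\mathcal T_H$.

For $r=1$, a spanning forest already has the correct ground space. Together with the classical bound, this suggests the following question.

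> *Do $r$-fold QC Hamiltonians have sparsifiers with $O_\varepsilon(n^r)$ terms?*

### 1.1 Our Results

The answer is negative for every $r\ge2$. Throughout, $0<\varepsilon<1$, and implied constants may depend on $r$.

**Theorem 1.2 (Main).** Fix $r\ge2$. For all large $n$ there is an unweighted $r$-fold QC Hamiltonian with
$$m=\Omega\big(n^r\log^{\lfloor r/2\rfloor}n\big)$$
terms and the following properties.

1. Deleting any term enlarges its ground space.
2. For $k\ge 2r$, every $k$-local Hamiltonian on the same qubits with the same ground space has at least $m/\binom{k}{2r}$ terms.

In particular, every $\varepsilon$-sparsifier has at least $m$ terms.

For constant $\varepsilon$, the only earlier bound we know is $\Omega(n^r)$, given by a product of spanning trees. The additional factor is due entirely to entangled states.

**Proposition 1.3.** Every $r$-fold QC Hamiltonian has a reweighted subset of $O(n^r/\varepsilon^2)$ terms that preserves the energy of every product state within a factor $1\pm\varepsilon$.

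Thus a version of [BBKP26] for products must lose logarithms, and their number must grow with $r$. Theorem 1.2 does not address $r=1$, and it does not exclude a bound of $\widetilde O_\varepsilon(n^r)$.

### 1.2 Kikuchi Graphs of Hypergraphs

The theorem of [BBKP26] says equivalently that one sparse graph approximates all Kikuchi graphs of a given graph. There are two standard extensions of Kikuchi graphs to hypergraphs.

**Definition 1.4 (Kikuchi graphs).** Let $H$ be a weighted $2r$-uniform hypergraph on $V$. Its *level-$\ell$ Kikuchi graph* has vertex set $\binom V\ell$. A hyperedge $C$ joins $S$ to $S\oplus C$, with weight $w_C$, whenever $|S\cap C|=r$.

Now let $H$ be as in Definition 1.1 with $r=2$, and call the two registers *green* and *blue*. The *two-colored Kikuchi graph* at level $\ell$ has vertex set $\binom{V_1}\ell\times\binom{V_2}\ell$. A hyperedge $(e,f)$ joins $(S_1,S_2)$ to $(S_1\oplus e,S_2\oplus f)$ whenever $|S_1\cap e|=|S_2\cap f|=1$.

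In either case, an *$\varepsilon$-sparsifier at level $\ell$* is a weighted hypergraph whose level-$\ell$ Laplacian is between $1-\varepsilon$ and $1+\varepsilon$ times that of $H$.

The two-colored adjacency rule is the one used for 3-XOR [GKM22, HKM23]. At level $1$ the graph has $n^2$ vertices, so $O(n^2/\varepsilon^2)$ hyperedges suffice (Fact 2.1). Higher levels need more.

**Theorem 1.5.** There is a constant $\ell_0$ such that the following holds for $\ell_0\le\ell\le n/2$. Some unweighted $H$ has $\Omega(n^2\log\ell)$ hyperedges, all of which belong to every $\varepsilon$-sparsifier of its two-colored Kikuchi graph at level $\ell$.

For the uncolored graphs, the hope has been that higher levels need *fewer* hyperedges. Kothari [Kot26] showed that $\widetilde O_\varepsilon(n(n/\ell)^{r-1})$ suffice for the complete hypergraph. In [BBKP26] the same bound is posed as an open problem for general hypergraphs. The suggested route is to decompose into expanding pieces and generalize the Alon–Kozma inequality [AK20] to each piece. We show that no decomposition achieves this bound.

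**Theorem 1.6.** Fix $r\ge2$. For every large $n$ divisible by $2r$, there is a $2r$-uniform hypergraph $H$ on $n$ vertices with the following properties. Here sparsifiers are reweighted subhypergraphs.

1. At every level $r\le\ell\le n/(4r)$, each $\varepsilon$-sparsifier of $H$ has $\Omega(n^r)$ hyperedges.
2. Write $H$ as a union of pieces $F_j$. Give each piece arbitrary positive weights, a vertex set $U_j$ containing its hyperedges, and a level $r\le\ell_j\le\min\{\ell,|U_j|-r\}$. Then any $\varepsilon$-sparsifiers of the pieces have total size
$$\Omega\Big(\min\Big\{\frac{n^r}{\log n},\ n\Big(\frac n\ell\Big)^{2r-1}\Big\}\Big).$$

This exceeds the proposed size polynomially whenever $\ell=n^{c}$ with $0<c<1$. We complement it with two upper bounds. The second shows that the obstruction is confined to a small part of the Kikuchi graph.

**Theorem 1.7.** Let $H$ be a $2r$-uniform hypergraph with $n$ vertices and $m$ hyperedges.

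1. For any weights on $H$, some reweighted set of $O(n^{\lceil3r/2\rceil}/\varepsilon^2)$ hyperedges is an $\varepsilon$-sparsifier at all levels simultaneously.
2. Let $H$ be unweighted, $r\le\ell\le n/2$ and $0<\delta<1$. Keep each hyperedge independently with probability $p$ and give it weight $1/p$, where
$$pm\ge K_r\,n(n/\ell)^{r-1}\,\frac{\ln^2n}{\delta\varepsilon^2}$$
and $K_r$ is a large constant. With probability at least $1-1/n$, there are multipliers in $[0,1]$ on the level-$\ell$ Kikuchi edges of $H$, with mean at least $1-\delta$, such that the following holds. After they are applied to both Kikuchi graphs, the sampled Laplacian is a $1\pm\varepsilon$ approximation of the original. The multipliers may depend on the sample.

### 1.3 Challenges in Proving Theorem 1.2

To show that a term is needed, one exhibits a state on which only that term has positive energy. Two difficulties arise.

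1. By Proposition 1.3, product states can certify only $O(n^r)$ terms. Most witnesses must therefore be entangled, and the other terms must vanish on them by exact cancellation.
2. The gain we seek is logarithmic. A gadget that achieves it must be replicated at essentially constant density, with no interference between copies. Behrend-type constructions of induced packings lose far more than a logarithm.

### 1.4 Our Techniques

**A local cancellation.** We place terms on squares of a hypercube, with one QC factor on each diagonal. We find basis states in which only a family of disjoint squares has energy. Each of these squares can be complemented independently without giving energy to any other square. Superposing the two states of a square with the right sign cancels its energy. Using the wrong sign on one square gives the witness.

**Packing.** In dimension $t$, the gadget has $\Omega(t)$ times as many squares as the hypercube has edges. We embed many hypercubes of dimension $t=\Theta(\log n)$ as induced subgraphs of one dense bipartite graph. This gives $\Omega(n^2\log n)$ terms, and tensor products give the larger values of $r$.

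**Hypergraphs.** Theorem 1.6 is more elementary. In a random partite hypergraph, the extra tokens can be placed inside one part, where they cannot move. For Theorem 1.7(2), we maximize edge weight minus a multiple of entropy. Optimality of the maximizer yields a log-Sobolev inequality, which takes the place of the Alon–Kozma inequality.

### 1.5 Related Work

**Hamiltonian lower bounds.** Aharonov and Zhou [AZ19] gave Hamiltonians that cannot be sparsified. Basu, Brakensiek, and Putterman [BBP26] introduced non-redundancy for Hamiltonians, which is property (1) of Theorem 1.2. They showed that it is $\Theta(n)$ or $\Theta(n^2)$ for every nonzero two-qubit term, and $\Omega(n^k)$ for tensor products of $k$ rank-one single-qubit terms. Theorem 1.2 shows that non-redundancy is not multiplicative under tensor products, already for Quantum Cut.

**Borrowed ideas.** The hypercube is the classical example of a graph of logarithmic degree whose edges lie in matching cuts [Gra70]. Our embedding adapts the code-based induced matchings of Alon, Moitra, and Sudakov [AMS12]. Lemma 2.3 rests on the familiar local indistinguishability of cat states. The variational argument in Section 6.3 is a weighted relative of the expander extraction of Komlós and Szemerédi [KS96]. The heat trace used there is a basis-free form of the comparison between eigenvalues and dimensions in [Kot26, BBKP26].

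**Planted CSPs.** Kikuchi sparsification was motivated by semirandom planted XOR [GHKM23]. Theorem 1.6 obstructs one way of analyzing that problem. It is not a hardness result.

### 1.6 Outline

Section 2 reduces the main theorem to constructing suitable pairs of states. Section 3 builds the gadget, and Section 4 packs it and proves Theorems 1.2 and 1.5. Section 5 proves Theorem 1.6. Section 6 contains the upper bounds.

## 2 Preliminaries

We identify subsets with computational basis states, and a tuple $C$ with its set of qubits. We write $X_v,Z_v$ for the Pauli operators on qubit $v$, and $X_C=\prod_{v\in C}X_v$, with $Z_C$ defined likewise.

**Fact 2.1 ([BSS12, CHS16]).** If $B_1,\dots,B_m$ are positive semidefinite (PSD) matrices of order $d$, there are weights $w_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that $(1-\varepsilon)\sum B_i\preceq\sum w_iB_i\preceq(1+\varepsilon)\sum B_i$.

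**Definition 2.2 (Rigidity).** A family of PSD terms $h_C$ with distinct supports $C$ is *rigid* if every $C$ has unit vectors $\psi_C^0,\psi_C^1$ such that:

1. every term annihilates $\psi^0_C$;
2. $h_C$ is the only term that does not annihilate $\psi^1_C$;
3. $\psi^1_C=\pm Z_v\psi^0_C$ for every $v\in C$.

For example, the QC terms of a matching are rigid. Put $(|01\rangle\pm|10\rangle)/\sqrt2$ on the chosen edge and $|0\rangle$ elsewhere.

**Lemma 2.3.** Take $j$ rigid families on disjoint sets of qubits, and let $\mathcal H$ be the sum of all products $h_{C_1}\otimes\cdots\otimes h_{C_j}$. Deleting any product enlarges $\ker\mathcal H$. Moreover, let $A=\sum_\alpha A_\alpha$ be a Hamiltonian whose ground space is $\ker\mathcal H$. Then every set $C_1\cup\dots\cup C_j$ lies in the support of some $A_\alpha$.

*Proof.* Fix $C_1,\dots,C_j$, and for $b\in\{0,1\}^j$ put $\Psi_b=\bigotimes_i\psi_{C_i}^{b_i}$. If $b\ne\mathbf1$, then $\Psi_b\in\ker\mathcal H$. The state $\Psi_{\mathbf1}$ is annihilated by every product except the chosen one. This proves the first claim, and it also gives
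$$\sum_b(-1)^{j-|b|}\langle\Psi_b|A|\Psi_b\rangle=\langle\Psi_{\mathbf1}|A|\Psi_{\mathbf1}\rangle-\lambda_{\min}(A)>0.$$
Suppose the support of $A_\alpha$ misses some $v\in C_i$. Then $A_\alpha$ commutes with $Z_v$, so its expectation does not depend on $b_i$ and it contributes zero to the alternating sum. Hence some $A_\alpha$ misses no such $v$. ∎

## 3 A Gadget on the Hypercube

Call a hyperedge $C=(\{a,b\},\{c,d\})$ *active* in a basis state $x$ if $x_a\ne x_b$ and $x_c\ne x_d$. Let $\Pi_C$ project onto the span of such states. The Laplacian of $C$ in the two-colored Kikuchi graph is
$$\mathcal K_C=\Pi_C(\mathrm{Id}-X_C).$$
Both $\mathcal T_C$ and $\mathcal K_C$ annihilate every basis state in which $C$ is inactive.

On the qubits $(a,b,c,d)$, let $\gamma^\pm=(|0101\rangle\pm|1010\rangle)/\sqrt2$. The vector $(|01\rangle-|10\rangle)^{\otimes2}$ has coefficient $+1$ on both $|0101\rangle$ and $|1010\rangle$. Therefore
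$$\mathcal T_C\gamma^-=0,\quad\mathcal T_C\gamma^+\ne0,\qquad\mathcal K_C\gamma^+=0,\quad\mathcal K_C\gamma^-\ne0.\tag{1}$$
Also $Z_v\gamma^+=\pm\gamma^-$ for each of the four qubits $v$.

### 3.1 The Squares

Let $t=2s\ge4$. Define a graph $G$ on $\{0,1\}^s$ as follows. For each $y$ of even weight and each $i$ with $y_i=0$, join $y$ to $y+e_i$, and say that this edge has *direction* $i$. The graph has $s2^{s-2}$ edges.

Color a vertex of $\{0,1\}^t=\{0,1\}^s\times\{0,1\}^s$ green if its weight is even, and blue otherwise. A *square* is a set $\{y,y'\}\times\{z,z'\}$, where $yy'$ and $zz'$ are edges of $G$. It has one green diagonal and one blue diagonal, so it is a hyperedge. Its four green–blue pairs are hypercube edges. Let $F_t$ be the set of squares, so that
$$|F_t|=(s2^{s-2})^2=t^22^t/64.$$

### 3.2 Isolating a Matching

**Lemma 3.1.** Every $C\in F_t$ belongs to a set $M\subseteq F_t$ of pairwise disjoint squares with the following property. One can order each square of $M$ as $(a,b,c,d)$, with diagonals $ab$ and $cd$, and assign fixed bits to all vertices outside these squares, so that the following holds. Whenever each square of $M$ independently receives $0101$ or $1010$, no square of $F_t\setminus M$ is active.

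*Proof.* For a direction $i$, define a height on $\{0,1\}^s$ by
$$h_i(y)=\begin{cases}0&y_i=0,\ |y|\text{ odd},\\1&y_i=0,\ |y|\text{ even},\\2&y_i=1,\ |y|\text{ odd},\\3&y_i=1,\ |y|\text{ even}.\end{cases}$$
The edges of direction $i$ form a perfect matching between heights $1$ and $2$. Every other edge of $G$ joins heights $0$ and $1$, or heights $2$ and $3$.

Let $C$ have directions $(i,j)$, and let $M$ be the set of all squares with these directions. They partition the vertices $(y,z)$ with $h_i(y),h_j(z)\in\{1,2\}$. Choose a bit $\tau$ for each square of $M$, and write $\bar\tau=1-\tau$. Assign to $(y,z)$ the entry in row $h_i(y)$ and column $h_j(z)$ of
$$\begin{pmatrix}1&1&0&0\\1&\tau&\tau&0\\1&\bar\tau&\bar\tau&0\\1&1&0&0\end{pmatrix},\tag{2}$$
where rows and columns are numbered from $0$, and $\tau$ is the bit of the square of $M$ containing the vertex. Order each square of $M$ so that $a$ and $c$ lie in row $1$. It then reads $\tau\bar\tau\tau\bar\tau$, as required.

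Every square maps bijectively onto a contiguous $2\times2$ block of (2). It maps to the central block exactly when it belongs to $M$. An active square contains exactly two ones, and we check that the other eight blocks never do.

Each corner block has three equal entries, so it does not have exactly two ones.

In a side block, the two non-constant vertices are joined by an edge between heights $1$ and $2$. They therefore lie in the same square of $M$ and use the same $\tau$. The top, left, right and bottom blocks contain $1+2\tau$, $3$, $1$ and $1+2\bar\tau$ ones, respectively. All four numbers are odd. ∎

## 4 Packing Hypercubes

Let $q\ge8$ be a power of two, and put $t=q^2$ and $T=16t$.

### 4.1 A Code That Separates Edges from Non-Edges

**Lemma 4.1.** There is an injective linear map $E:\mathbb F_2^t\to\mathbb F_2^{5t}$ such that $|E(x)|=q+4$ when $|x|=1$, and $|E(x)|\ge2q$ when $|x|\ge2$.

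*Proof.* Let $\Lambda_1,\dots,\Lambda_t$ be the non-vertical lines of the plane $\mathbb F_q^2$. Set
$$E(x)=\Big(x,x,x,x,\sum_ix_i\mathbf1_{\Lambda_i}\Big).$$
Injectivity and the case $|x|=1$ are clear. Let $j=|x|\ge2$. If $j\ge q/2$, the four copies of $x$ have weight at least $2q$. Otherwise, each chosen line has at least $q-j+1$ points that lie on no other chosen line. Thus $|E(x)|\ge j(q-j+5)$. This increases with $j$ for $j\le q/2$ and exceeds $2q$ at $j=2$. ∎

### 4.2 Random Copies

Let $N$ be a positive multiple of $2^T$, and take $N$ green and $N$ blue vertices. A *copy* is a color-preserving injection of $\{0,1\}^t$ into these vertices.

**Lemma 4.2.** There are copies $\phi_1,\dots,\phi_R$ and a set $H$ of at least $2^{-14}tN^2$ hyperedges with the following properties. Each hyperedge is the image of a square under a designated copy. No hyperedge contains both a green and a blue vertex from the image of any other copy.

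*Proof.* Identify each color class with $\{0,1\}^T\times[N/2^T]$. The *distance* between two vertices is the Hamming distance between their strings. Call a green–blue pair *typical* if its distance lies in
$$I=\{T/2-q/2+1,\dots,T/2\}.$$

*One copy.* Independently and uniformly, choose $d\in I$, a string $g\in\{0,1\}^T$ and a permutation $\sigma$ of the coordinates. Let $u$ be the indicator of the first $d+q+4$ coordinates, and pad $E(x)$ with zeros to length $T$. Give a green vertex $x$ the string $\sigma(g+E(x))$, and give a blue vertex $x'$ the string $\sigma(g+u+E(x'))$. Choose all second coordinates independently and uniformly. This is a copy because $E$ is injective.

Since $d+q+4\ge5t$, the support of $u$ contains that of every codeword. Hence the images of $x$ and $x'$ are at distance
$$d+q+4-|E(x+x')|.$$
By Lemma 4.1, this equals $d$ if $xx'$ is a hypercube edge. Otherwise it is at most $d-q+4\le T/2-q/2$. Thus
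$$\text{the image of a green–blue pair is typical if and only if the pair is a hypercube edge.}\tag{3}$$

Conditioned on $d$, the image of a fixed hypercube edge is uniform among the green–blue pairs at distance $d$. For $d=T/2-k\in I$,
$$\binom Td\ge\Big(1-\frac{2k^2}T\Big)\binom T{T/2}\ge\frac{31}{32}\cdot\frac{2^T}{\sqrt{2T}}\ge\frac{2^T}{6q}.$$
So there are at least $N^2/(6q)$ such pairs. As $|I|=q/2$, a fixed hypercube edge is sent to any given pair with probability at most $12/N^2$.

*Many copies.* The hypercube has $P=t2^{t-1}$ edges. Take
$$R=\Big\lfloor\frac{N^2}{96P}\Big\rfloor\ge\frac{N^2}{192P}$$
independent copies. Keep the image of a square unless one of its four green–blue pairs is the image of a hypercube edge under another copy. A given image is discarded with probability at most $4RP\cdot12/N^2\le1/2$. For some outcome, the number kept is therefore at least
$$\frac12R\,|F_t|\ge\frac{tN^2}{192\cdot64}\ge2^{-14}tN^2.$$

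Suppose a kept hyperedge contains a green and a blue vertex from another copy $\phi$. Applying (3) to its own copy shows that this pair is typical. Applying (3) to $\phi$ then shows that the pair is the image of a hypercube edge under $\phi$. So the hyperedge would have been discarded, a contradiction. In particular, all the kept hyperedges are distinct. ∎

### 4.3 Building the Hamiltonian

**Proposition 4.3.** Let $2^{1024}\le\ell\le n/2$. There is a set $H$ of $\Omega(n^2\log\ell)$ hyperedges on two registers of $n$ qubits such that both $(\mathcal T_C)_{C\in H}$ and $(\mathcal K_C)_{C\in H}$ are rigid. The witnessing states can be chosen with exactly $\ell$ ones in each register.

*Proof.* Let $q$ be the largest power of two with $2^{16q^2}\le\ell$. Then $q\ge8$ and $t\ge(\log_2\ell)/64$. Let $N$ be the largest multiple of $2^T$ that is at most $n/2$, so $N\ge n/4$. Apply Lemma 4.2 to $N$ vertices of each register. This gives $|H|=\Omega(n^2\log\ell)$.

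Fix $C\in H$, let $\phi$ be its copy, and transport the set $M$ and the fixed bits of Lemma 3.1 by $\phi$. Set all other vertices among the chosen $2N$ to zero. The number of ones in each register does not depend on the bits $\tau$, and it is at most $2^{t-1}\le\ell$. Raise it to $\ell$ using the $n-N\ge n/2$ unused vertices of that register.

For every choice of the bits $\tau$, all hyperedges of $H$ outside $\phi(M)$ are inactive. For those of the copy $\phi$, this is Lemma 3.1. Any other hyperedge has its green pair or its blue pair disjoint from the image of $\phi$, and that pair reads $00$. So the terms outside $\phi(M)$ annihilate every superposition of these basis states.

For the terms $\mathcal T$, let $\psi_C^0$ have the state $\gamma^-$ on every square of $\phi(M)$ and the fixed bits elsewhere. Obtain $\psi_C^1$ by replacing $\gamma^-$ with $\gamma^+$ on $C$ alone. The squares of $\phi(M)$ are disjoint, so (1) gives the first two conditions of Definition 2.2. The third follows from $Z_v\gamma^+=\pm\gamma^-$. For the terms $\mathcal K$, exchange the roles of $\gamma^+$ and $\gamma^-$. ∎

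*Proof of Theorem 1.2.* Group the registers into $\lfloor r/2\rfloor$ pairs. On each pair use Proposition 4.3 with $\ell=\lfloor n/2\rfloor$. If $r$ is odd, use a matching of size $\lfloor n/2\rfloor$ on the last register. The product of these rigid families is an $r$-fold QC Hamiltonian with $\Omega(n^r\log^{\lfloor r/2\rfloor}n)$ terms.

Lemma 2.3 gives both properties, since a set of $k$ qubits contains at most $\binom k{2r}$ of the supports. An $\varepsilon$-sparsifier is $2r$-local and has the same kernel, so the last claim follows. ∎

*Proof of Theorem 1.5.* Take $H$ from Proposition 4.3, and fix $C\in H$. The witnesses for $\mathcal K_C$ lie at level $\ell$. A sparsifier must therefore give $\psi_C^0$ zero energy and $\psi_C^1$ positive energy. Any hyperedge other than $C$ misses some $v\in C$. Its Laplacian commutes with $Z_v$ and gives the two states equal energy. So the sparsifier contains $C$. ∎

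## 5 A Hypergraph with No Good Decomposition

Let $N=n/(2r)$ and $\lambda=\lceil4r\log_2N\rceil$. Split the vertices into parts $P_1,\dots,P_{2r}$ of size $N$. For each $i$, fix $r-1$ other parts, and call a choice of one vertex from each of them an *$i$-base*. A vertex $v\in P_i$ is a *neighbor* of an $i$-base $B$ if some hyperedge contains $B\cup\{v\}$.

**Lemma 5.1.** For large $N$ there is a $2r$-partite hypergraph $H$ with $\Omega(N^r)$ hyperedges such that:

1. no two hyperedges share $r$ vertices;
2. every set with at most $u$ vertices in each part contains at most $u^{2r}/N^r+\lambda u$ hyperedges;
3. if $W\subseteq P_i$ and $|W|\ge\lambda$, then fewer than $\lambda$ of the $i$-bases have more than $|W|/2$ neighbors in $W$.

*Proof.* Let $\eta=4^{-r-1}\le1/64$. Form $H_0$ by including each partite hyperedge independently with probability $\eta N^{-r}$. Let $H$ consist of the hyperedges that share no $r$ vertices with another hyperedge of $H_0$, so that (1) holds.

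A hyperedge of $H_0$ is removed with probability at most $\binom{2r}r\eta\le1/4$. Since $|H|\le N^r$ always, we have $|H|\ge\eta N^r/2$ with probability at least $\eta/4$. It remains to show that $H_0$, and hence $H$, satisfies (2) and (3) with probability $1-o(1)$.

For (2), we may take exactly $u$ vertices in each part. A binomial variable $Y$ satisfies $\Pr[Y\ge k]\le2^{-k}$ for $k\ge6\,\mathbb EY$. The failure probability for a given $u$ is therefore at most $N^{2ru}2^{-\lambda u}\le N^{-2ru}$.

For (3), fix $i$. The neighbor relations are independent, and each has probability at most $\eta$. If $|W|=u$, a given base has more than $u/2$ neighbors in $W$ with probability at most $2^u\eta^{u/2}\le4^{-u}$. For $u\ge\lambda$, the failure probability is thus at most $N^uN^{(r-1)\lambda}4^{-u\lambda}\le N^{-7ru}$. Summing over $u$ and $i$ finishes the proof. ∎

**Lemma 5.2.** Let $F\subseteq H$ have positive weights and vertex set $U$, and let $F'$ be an $\varepsilon$-sparsifier of $F$ at level $\ell\ge r$. Suppose that $W\subseteq U\cap P_i$ meets every hyperedge of $F$, and that $|W|\ge\max\{2\ell,\lambda\}$. Then $|F'|\ge|F|-\lambda|W|$.

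*Proof.* Call an $i$-base *heavy* if it has more than $|W|/2$ neighbors in $W$. By properties (1) and (3), at most $\lambda|W|$ hyperedges of $F$ contain a heavy base.

Let $C$ be any other hyperedge of $F$, with base $B$ and vertex $v\in W$. Choose a set $Q\subseteq W$ of $\ell-r$ non-neighbors of $B$, and put $S=B\cup\{v\}\cup Q$. The set $S$ meets only $r$ parts. A hyperedge meeting it in $r$ vertices must therefore contain $B$ and one vertex of $Q\cup\{v\}$. That vertex is a neighbor of $B$, so it is $v$, and the hyperedge is $C$ by (1).

Thus $C$ is the only hyperedge that gives the vector $\mathbf1_S$ positive energy. It follows that $C\in F'$. ∎

*Proof of Theorem 1.6.* For part (1), apply Lemma 5.2 with $F=H$ and $W=P_1$. Since $r\ge2$, we get $|H|-\lambda N=\Omega(n^r)$.

For part (2), consider a nonempty piece $F$, with vertex set $U$, level $\ell'$ and sparsifier $F'$. Among the sets $P_i\cap\bigcup F$, let $W$ be a largest, and put $u=|W|$.

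First, $|F'|\ge u$. Indeed, $r\le\ell'\le|U|-r$ ensures that every hyperedge of $F$ contributes a Kikuchi edge. For $v\in W$, the function $S\mapsto\mathbf1[v\in S]$ then receives positive energy exactly from the hyperedges containing $v$. So $F'$ covers $W$, and each hyperedge covers only one vertex of $W$.

If $u\ge\max\{2\ell,\lambda\}$, Lemma 5.2 gives $|F|\le(1+\lambda)|F'|$. Otherwise, property (2) gives $|F|\le(u^{2r-1}/N^r+\lambda)|F'|$. In both cases
$$|F|\le O\big(\log n+\ell^{2r-1}/n^r\big)\,|F'|.$$
Sum over the pieces and use $|H|=\Omega(n^r)$. ∎

## 6 Upper Bounds

### 6.1 Product States

*Proof of Proposition 1.3.* In a product state with Bloch vectors $s_v\in\mathbb R^3$, the term $\mathcal L_{ab}$ has energy $\frac14\|s_a-s_b\|^2$. For $C=(a_1b_1,\dots,a_rb_r)$, let $u_C=\bigotimes_i(\mathbf1_{a_i}-\mathbf1_{b_i})\in\mathbb R^{n^r}$. Let $s_i^\alpha\in\mathbb R^{V_i}$ list the $\alpha$th Bloch coordinates on register $i$. The energy of $\mathcal T_C$ is
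$$4^{-r}\sum_{\alpha\in[3]^r}\big\langle u_C,\ s_1^{\alpha_1}\otimes\cdots\otimes s_r^{\alpha_r}\big\rangle^2.$$
Apply Fact 2.1 to the matrices $w_Cu_Cu_C^\top$. ∎

### 6.2 Sparsifying All Levels

*Proof of Theorem 1.7(1).* On all levels together, the Laplacian of $C$ is $\mathcal L_C=\Pi(\mathrm{Id}-X_C)$, where $\Pi$ projects onto the sets with $|S\cap C|=r$. Let $h=\lceil r/2\rceil$. For an ordering $\pi=(a_1,b_1,\dots,a_r,b_r)$ of $C$, put $D_i=(Z_{a_i}-Z_{b_i})/2$ and $Y_i=X_{a_i}X_{b_i}$, and define
$$O_\pi=D_1\cdots D_r\,(Y_1\cdots Y_h-Y_{h+1}\cdots Y_r).$$
Each $D_i^2$ commutes with each $Y_j$, so $O_\pi^\dagger O_\pi=2D_1^2\cdots D_r^2(\mathrm{Id}-X_C)$. Also $\sum_\pi D_1^2\cdots D_r^2=2^r(r!)^2\,\Pi$. Hence $\mathcal L_C$ is a fixed positive multiple of $\sum_\pi O_\pi^\dagger O_\pi$.

Each $O_\pi$ is a real combination of the $O(n^{r+h})$ operators $Z_AX_B$ with $|A\cup B|\le r+h$. Let $u_\pi$ be its coefficient vector, and put $B_C=\sum_\pi u_\pi u_\pi^\top$. For a state $\psi$, let $\Gamma_\psi$ be the Gram matrix of the vectors $Z_AX_B\psi$. Then $\langle\psi|\mathcal L_C|\psi\rangle$ is a fixed multiple of $\operatorname{tr}(B_C\Gamma_\psi)$. Since $\Gamma_\psi$ is PSD, it suffices to apply Fact 2.1 to the matrices $w_CB_C$. ∎

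Using a single ordering, the same proof gives $O(n^3/\varepsilon^2)$ hyperedges for two-colored Kikuchi graphs.

### 6.3 Discarding a Small Fraction of the Weight

We use two published facts. Write $\operatorname{Ent}_\mu(g)=\mathbb E_\mu[g\ln g]-\mathbb E_\mu[g]\ln\mathbb E_\mu[g]$.

**Fact 6.1 ([DS96]).** Let $-L$ generate a finite Markov chain that is reversible for $\mu$. Suppose $\langle f,Lf\rangle_\mu\ge\kappa\operatorname{Ent}_\mu(f^2)$ for all $f$. Then $L$ has spectral gap at least $2\kappa$. Moreover, $e^{-sL}$ is a contraction from $L^2(\mu)$ to $L^q(\mu)$ for $q=1+e^{4\kappa s}$.

**Fact 6.2 ([Tro12]).** For a fixed Hermitian matrix $A$ and independent random Hermitian matrices $Y_i$,
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\ln\mathbb Ee^{Y_i}\Big).$$

In the next two lemmas, fix a graph on $N$ vertices whose edges are partitioned into $m$ matchings. Put $\omega(a,b)=ab/(a+b)$, with $\omega(0,0)=0$.

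**Lemma 6.3.** Let $\kappa\ge1$, and let $\rho$ be edge weights in $[0,1]$ with $\sum_{xy}\rho_{xy}>2\kappa N\ln N$. There is a distribution $\mu$ on the vertices with the following properties. The weights $c_{xy}=\rho_{xy}\,\omega(\mu_x,\mu_y)$ are not all zero, $\ln(1/\mu_x)\le m$ on the support of $\mu$, and for all real $f$,
$$\sum_{xy}c_{xy}(f_x-f_y)^2\ge\kappa\operatorname{Ent}_\mu(f^2).$$

*Proof.* Let $\mu$ maximize
$$\Phi(\mu)=\sum_{xy}\rho_{xy}\,\omega(\mu_x,\mu_y)+\kappa\sum_x\mu_x\ln\mu_x.$$
The uniform distribution has positive value. So $\Phi(\mu)>0$, and some $c_{xy}$ is positive. On the support of $\mu$, stationarity gives
$$\sum_y\rho_{xy}\frac{\mu_y^2}{(\mu_x+\mu_y)^2}+\kappa\ln\mu_x=\Phi(\mu),\tag{4}$$
where the constant is identified by averaging against $\mu$. Degrees are at most $m$, so (4) gives $\ln(1/\mu_x)\le m$.

Normalize $f$ so that $\nu_x=\mu_xf_x^2$ is a distribution. Averaging (4) against $\nu$ and using $\Phi(\nu)\le\Phi(\mu)$ yields
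$$\kappa\operatorname{Ent}_\mu(f^2)\le\sum_{xy}\rho_{xy}\Big[\frac{\nu_x\mu_y^2+\nu_y\mu_x^2}{(\mu_x+\mu_y)^2}-\omega(\nu_x,\nu_y)\Big],$$
where the sum is over edges inside the support. The bracket vanishes if $\nu_x+\nu_y=0$. Otherwise, expanding shows that it equals
$$\omega(\mu_x,\mu_y)^2\,\frac{(f_x^2-f_y^2)^2}{\nu_x+\nu_y}.$$
By Cauchy–Schwarz,
$$\omega(\mu_x,\mu_y)(f_x\pm f_y)^2\le\mu_xf_x^2+\mu_yf_y^2.\tag{5}$$
Hence the bracket is at most $\omega(\mu_x,\mu_y)(f_x-f_y)^2$. ∎

**Lemma 6.4.** Let $c$ be as in Lemma 6.3. Keep each matching independently with probability $p$, scaling its weights by $1/p$. The result fails to be a $1\pm\varepsilon$ spectral approximation of $c$ with probability at most $2e^2m\exp(-2\kappa p\varepsilon^2/3)$.

*Proof.* Let $L_i$ be the operator on $L^2(\mu)$ whose quadratic form is $\sum c_{xy}(f_x-f_y)^2$, summed over the $i$th matching. Put $L=\sum_iL_i$. By (5), $0\preceq L_i\preceq\mathrm{Id}$. All traces below are taken on the orthogonal complement of the constants.

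Let $\xi_i$ be the sampling indicators. For $\beta=1\pm\varepsilon$, put $\theta=\ln\beta$. Convexity gives $\ln\mathbb Ee^{\theta\xi_iL_i}\preceq p(\beta-1)L_i$. If the approximation fails on the side $\beta$, then $\theta(\sum_i\xi_iL_i-\beta pL)$ has a positive eigenvalue. By Markov's inequality and Fact 6.2, this has probability at most
$$\operatorname{tr}\exp\big(p(\beta-1-\beta\ln\beta)L\big)\le\operatorname{tr}e^{-uL},\qquad u=p\varepsilon^2/3.$$

Let $s=\ln m/(4\kappa)$. We may assume $u\ge2s$, since otherwise the claimed bound exceeds $1$. For $x$ in the support of $\mu$, let $g_x=\mathbf1_x/\mu_x$. Fact 6.1 and duality give
$$\|e^{-sL}g_x\|_2\le\mu_x^{-1/(1+m)}\le e.$$
Using the spectral gap for the remaining time,
$$\operatorname{tr}e^{-uL}=\sum_x\mu_x\|e^{-uL/2}g_x-1\|_2^2\le e^2e^{-4\kappa(u/2-s)}=e^2m\,e^{-2\kappa u}.$$
Adding the two sides proves the lemma. ∎

*Proof of Theorem 1.7(2).* The Kikuchi graph has $N=\binom n\ell$ vertices, and each hyperedge contributes a matching. Let $\mathcal E$ be its edge set. Its average degree is
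$$\bar d=m\binom{2r}r\binom{n-2r}{\ell-r}\Big/\binom n\ell=\Omega\big(m(\ell/n)^r\big).$$
Put $\kappa=\delta\bar d/(8\ln N)$. Since $\ln N\le\ell\ln n$, the hypothesis gives $\kappa p\varepsilon^2=\Omega(K_r\ln n)$. In particular, $\kappa\ge1$. The hypothesis also forces $1/\delta\le m\le n^{2r}$. For large $K_r$, the bound in Lemma 6.4 is therefore at most $\delta/(2n)$.

Start with $\rho\equiv1$. While $\sum\rho_{xy}>\delta|\mathcal E|/2=2\kappa N\ln N$, apply Lemma 6.3 and subtract from $\rho$ the largest multiple of $c$ that leaves it nonnegative. Each step zeroes another edge, so the process ends. The subtracted pieces have total weight at least $(1-\delta/2)|\mathcal E|$, and they do not depend on the sample.

Each piece fails to be approximated with probability at most $\delta/(2n)$. By Markov's inequality, with probability at least $1-1/n$ the failing pieces have total weight at most $\delta|\mathcal E|/2$. Take the sum of the other pieces as the multipliers, and add their spectral inequalities. ∎

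## 7 Conclusion

Products of Quantum Cuts need more terms than products of classical cuts, and the gap is caused by entanglement. For hypergraphs, the proposed Kikuchi sparsification fails for the full Kikuchi graph, but holds after a small loss of weight. Two questions remain.

**Tightening Theorem 1.2.** For $r=2$, applying [BBKP26] separately for each blue pair gives $\widetilde O(n^3/\varepsilon^2)$ terms. Our lower bound is $\Omega(n^2\log n)$. Do $\widetilde O_\varepsilon(n^2)$ terms always suffice?

**Uncolored Kikuchi graphs.** For constant $\varepsilon$, the size needed to preserve all levels lies between $\Omega(n^r)$ and $O(n^{\lceil3r/2\rceil})$. The pattern (2) also works for the uncolored adjacency rule. Our packing does not, because two green tokens can activate a hyperedge of another copy. Is a factor beyond $n^r$ necessary here as well?

## References

- [AK20] G. Alon and G. Kozma. Comparing with octopi. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
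- [AMS12] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.
- [AZ19] D. Aharonov and L. Zhou. Hamiltonian sparsification and gap-simulation. *ITCS*, 2019.
- [BBKP26] A. Basu, J. Brakensiek, P. K. Kothari, and A. Putterman. Quantum cut sparsifiers. arXiv:2606.09728.
- [BBP26] A. Basu, J. Brakensiek, and A. Putterman. Many Hamiltonians are sparsifiable. arXiv:2605.02211.
- [BK96] A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. *STOC*, 1996.
- [BSS12] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [CHS16] M. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- [DS96] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
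- [GHKM23] V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. *FOCS*, 2023.
- [GKM22] V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.
- [Gra70] R. L. Graham. On primitive graphs and optimal vertex assignments. *Ann. New York Acad. Sci.*, 1970.
- [HKM23] J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.
- [Kot26] P. K. Kothari. Kikuchi graphs of random hypergraphs are approximately Johnson. arXiv:2606.08597.
- [KS96] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 1996.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
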